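# StackSteer: When Do Minimal-Disturbance Concept Edits Compose?

Claude

*Autonomous unpublished manuscript*

## Abstract

MidSteer replaces one concept by another using the least disturbing affine map, and this map can be folded into a model's weights. We ask what happens when such edits accumulate in the same weights. LEACE erasures and LEACE-Switch reflections can be stacked indefinitely without amplifying whitened activations. We show that directed edits almost never can. For five or more concepts, or four non-coplanar ones, we classify the geometries for which all stacks are bounded, at every steering strength. The whitened concept directions must have equal pairwise inner products, or be pairwise orthogonal or opposite. Apart from explicit borderline cases, every other geometry admits a stack that grows exponentially when repeated. For three concepts, stability is governed by Ceva's concurrency condition. We also determine the growth rate for weakly correlated concepts and characterize the graphs of permitted edits that tolerate all small correlations. Finally, we derive StackSteer, the least disturbing family of directed rank-one edits, with one detector per concept, that can be stacked safely.

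## 1. Introduction

Affine steering controls a generative model by transforming its intermediate representations. Gaintseva et al. (2026) place three such operations in one framework. LEACE (Belrose et al., 2023) erases a concept, LEACE-Switch inverts it, and MidSteer sends a source concept to a target. Each minimizes the expected squared change of the representation under a covariance constraint.

This framework invites reuse. The activation covariance is estimated once per model, a new concept needs only a cross-covariance, and an edit costs nothing at inference once it is multiplied into a weight matrix. One can therefore keep a library of edits and apply further ones as requirements change. However, the optimality theorem concerns a single edit. *If every edit disturbs the representation as little as possible, does the total disturbance stay bounded?*

For erasure and inversion the answer is yes, because in whitened coordinates these maps are orthogonal projections and reflections. A directed edit is oblique, and the answer changes. Take four unit concept directions, two with inner product $1/2$ and all other pairs orthogonal. A round of four MidSteer edits at the default strength then has an eigenvalue of about $1.41$. Twenty rounds amplify one direction almost a thousandfold.

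In this work, we determine when this happens and how to prevent it. Our **contributions** are:

- We **classify the stable concept geometries** at every steering strength, without assuming linear independence. Damping the edits does not remove the generic instability, and neither does refitting them after each step.
- We show that for weakly correlated concepts the **growth rate is of first order** in the spread of the correlations.
- We **characterize the robustly stable edit policies** by two forbidden patterns in the graph of permitted edits.
- We derive **StackSteer**, a closed-form library that is optimal among stable libraries of its form.

## 2. Related Work

**Affine steering and its composition.** LEACE, representation surgery (Singh et al., 2024), SPLINCE (Holstege et al., 2025) and MidSteer each optimize one intervention. Our repair borrows from SPLINCE the idea of constraining an edit on other concepts; what we add is which constraints stability forces. Wang et al. (2026) model repeated changes of one concept by a one-parameter affine group. Deng (2026) and Zhou (2026) study interference between added steering vectors. Our question concerns products of non-commuting edit matrices.

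**Sequential model editing.** Rank-one knowledge edits (Meng et al., 2022) are known to inflate weights when applied in sequence. The closest analysis is that of M. Liu et al. (2026), who derive approximately exponential growth from empirically fitted scaling relations for the written values. B. Liu et al. (2026) prove upper bounds on weight growth for several editing strategies. For concept edits, we obtain necessary and sufficient conditions with no scaling assumptions.

**Bounded matrix products.** Boundedness of all products from a finite set of matrices is undecidable in general (Blondel & Tsitsiklis, 2000). We use the standard theory of extremal norms (Barabanov, 1988; Berger & Wang, 1992). Norms in which several oblique projections are contractions, and their duals, are central to the Skorokhod problem (Dupuis & Ishii, 1991; Dupuis & Ramanan, 1999), and we adopt that viewpoint. The extra structure here is that the edits $i\to j$ and $j\to i$ move along the same direction but fix different hyperplanes. Our policy estimates use weighted norms in the manner of chaotic relaxation (Chazan & Miranker, 1969).

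**In summary**, prior work provides optimal single edits, growth estimates and general stability criteria. To our knowledge, it contains no classification of the stable libraries of steering maps.

## 3. Preliminaries

### 3.1. Directed edits in whitened coordinates

Let $X\in\mathbb R^d$ be the activation at one site, such as a layer or an attention head. We assume its covariance $\Sigma$ is invertible, restricting to the range of $\Sigma$ if necessary. Let $Z_1,\dots,Z_k$ be binary concept indicators, and put

$$x=\Sigma^{-1/2}(X-\mathbb EX),\qquad u_i=\mathrm{Cov}(x,Z_i),\qquad g_{ij}=\langle u_i,u_j\rangle,\qquad \rho_{ij}=g_{ij}/g_{ii}.$$

We call $u_1,\dots,u_k$ the **dictionary** and assume its vectors are nonzero and distinct. For one source and one target, the MidSteer map of Gaintseva et al. (2026) at strength $\beta>0$ acts on $x$ as

$$M_{ij}=I+\beta\,\frac{(u_j-u_i)u_i^\top}{g_{ii}},\qquad i\ne j. \tag{1}$$

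We call this the edit $i\to j$. The **disturbance** of a map $x\mapsto Bx$ is the expected squared change of $X$, which equals $\|\Sigma^{1/2}(B-I)\|_F^2$. At the default strength $\beta=1$, Eq. (1) minimizes it subject to $Bu_i=u_j$.

### 3.2. Stacks and stability

**Definition 3.1 (Stability).** A *library* is a finite set of edits. A *stack* is a finite product of its elements, with repetitions allowed. The library is *stable* if its stacks form a bounded set, or equivalently have bounded disturbance. The *full library* consists of all $M_{ij}$.

We list edits in the order of application. Let $S_n$ be the largest operator norm of a stack of at most $n$ edits, and let $\lambda=\lim_n S_n^{1/n}\ge1$.

If $\rho_{ij}=1$ for some $i\neq j$, then $M_{ij}^nu_i=u_i+n\beta(u_j-u_i)$, so one edit is already unstable. We call the dictionary **nondegenerate** if this does not occur.

We use the following classical result; see also Jungers (2009, Ch. 2).

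**Theorem 3.2 (Berger & Wang, 1992; Barabanov, 1988).** *Let $\mathcal M$ be a finite set of real square matrices, and let $r=\lim_n\max\|B\|^{1/n}$, where $B$ ranges over products of $n$ factors. Then $r$ is the supremum, over all $n$ and all such $B$, of the $n$-th root of the spectral radius of $B$. If $\mathcal M$ has no common invariant subspace except $0$ and the whole space, there is a norm in which each of its matrices has operator norm at most $r$.*

## 4. Theoretical Results

We first show that refitting the edits does not change the problem. We then classify the stable dictionaries, quantify the instability, and treat libraries in which only some edits are permitted. Finally, we derive StackSteer and discuss the steering strength.

### 4.1. Connection between stored and refitted edits

One might suspect that any instability comes from outdated statistics. The following observation rules this out.

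**Proposition 4.1 (Refitting reverses the order).** *Let $M_1,\dots,M_n$ be invertible edits of the form (1). Perform the same concept changes in this order, but recompute MidSteer before each one from the covariances of the current representation. The resulting map on $x$ is $M_1M_2\cdots M_n$.*

The proof is in Appendix A.2. Stored edits give $M_n\cdots M_1$, so for invertible edits the two procedures produce the same set of stacks. Invertibility fails only when $\beta(1-\rho_{ij})=1$.

### 4.2. Stable dictionaries

**Definition 4.2.** A dictionary is

- *orthocentric* if $g_{ij}=\gamma$ for all $i\ne j$, for some $\gamma<\min_i g_{ii}$;
- a *cross with centre $h$* if $u_i=h+p_i$, where the $p_i$ are nonzero and orthogonal to $h$, any two are either orthogonal or negatives of each other, and the second case occurs at least once. We then put $\gamma=|h|^2$.

In either case, $\beta$ is *admissible* if $\beta(1-\gamma/g_{ii})\le1$ for every $i$.

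**Theorem 4.3 (Stability trichotomy).** *Consider the full library of a nondegenerate dictionary with $k\ge5$, or with $k=4$ points not in one affine plane.*

1. *If the dictionary is orthocentric or a cross with centre $0$, and $\beta$ is admissible, the library is stable.*
2. *If it is a cross with nonzero centre and $\beta$ is admissible, then $S_n=\Theta(n)$.*
3. *In every other case, some stack has an eigenvalue of modulus greater than one.*

The proof is in Appendix A.3.

At $\beta=1$, an orthocentric dictionary is stable exactly when $\gamma\ge0$. Its Gram matrix is then that of one shared feature plus mutually orthogonal private features. For $d\ge3$ and $k\ge4$, almost every dictionary falls under case 3, simultaneously for all $\beta>0$.

An orthocentric Gram matrix has rank at least $k-1$, and a cross has at most two points per axis. Hence in cases 1 and 2 we have $k\le2d$. Stability is therefore incompatible with packing many concepts into few dimensions.

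For three concepts there are further stable geometries. Put $\Delta_{ij}=g_{ii}-g_{ij}$.

**Theorem 4.4 (Three concepts).** *Let a nondegenerate dictionary $u_1,u_2,u_3$ form a triangle. Let $h$ be the orthogonal projection of the origin onto its plane, and assume $h$ lies on no side line. The full library is stable if and only if $h$ is inside the triangle, $0<\beta\Delta_{ij}\le g_{ii}$ for all $i\neq j$, and*

$$\Delta_{12}\Delta_{23}\Delta_{31}=\Delta_{21}\Delta_{32}\Delta_{13}. \tag{2}$$

*Otherwise some stack has an eigenvalue of modulus greater than one.*

The proof is in Appendix A.4. The perpendicular from $h$ divides the side $u_iu_j$ in the ratio $\Delta_{ij}:\Delta_{ji}$. By Ceva's theorem, Eq. (2) says that the lines joining the three feet to the opposite vertices are concurrent. The locus of such $h$ is the classical Darboux cubic of the triangle. It contains the circumcentre, which corresponds to equal norms, and the orthocentre, which corresponds to equal inner products.

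### 4.3. Rate of growth

Define

$$\varepsilon=\max_{i\ne j}|\rho_{ij}|,\qquad \delta=\max_{i,a,b\ \text{distinct}}\max\{\rho_{ib}-\rho_{ia},\,-\rho_{ia}\}.$$

Thus $\delta\ge0$, with equality exactly when all off-diagonal inner products are equal and nonnegative.

**Theorem 4.5 (First-order growth).** *There are absolute constants $\varepsilon_0,C>0$ such that, for $k\ge4$, $\beta=1$ and $\varepsilon\le\varepsilon_0$, the full library satisfies*

$$\delta/4-C\varepsilon^2\le\log\lambda\le2\delta .$$

The proof is in Appendix A.5. The lower bound comes from repeating an explicit round of at most four edits.

### 4.4. Stable edit policies

A **policy** is a directed graph on the concepts, without loops or parallel edges. Its library contains $M_{ij}$, at $\beta=1$, for each edge $i\to j$. A policy is **robustly stable** if its library is stable for every dictionary, in any dimension, with sufficiently small $\varepsilon$. A **fork** with heads $\{s,t\}$ is a pair of edges $i\to s$, $i\to t$ with $s\ne t$.

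**Theorem 4.6 (Forbidden patterns).** *A policy is robustly stable if and only if it contains neither*

1. *a directed cycle of length at least three, nor*
2. *a two-cycle $a\rightleftarrows b$ together with a fork whose set of heads is not $\{a,b\}$.*

*When neither is present, $\varepsilon\le1/(54k^3)$ suffices. When one is present, instability occurs for unit vectors with a single, arbitrarily small, nonzero pairwise inner product.*

The proof is in Appendix A.6. The two-cycle and the fork may involve disjoint sets of concepts. Switching one pair back and forth can therefore destabilize a separate part of the policy.

### 4.5. Optimal stackable concept manipulation

At $\beta=1$, MidSteer measures the source concept with the detector $u_i/g_{ii}$ and writes along $u_j-u_i$. We keep this form and let the detectors vary:

$$M_{ij}=I+(u_j-u_i)w_i^\top,\qquad \langle w_i,u_i\rangle=1. \tag{3}$$

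Each such edit satisfies MidSteer's constraint $M_{ij}u_i=u_j$. We call the library **directed** if no edit is a swap, that is, if $M_{ij}u_j\ne u_i$ for all $i\ne j$.

**Theorem 4.7 (StackSteer).** *Let $u_1,\dots,u_k$ be linearly independent, with $k\ge4$. A directed full library of the form (3) is stable if and only if there are $r_i\in[0,1)$ with*

$$\langle w_i,u_l\rangle=r_i\quad\text{for all } l\ne i .$$

*Put $U=[u_1\cdots u_k]$, $K=(U^\top U)^{-1}$, $f_i=\mathbf 1-e_i$ and $r_i^*=-e_i^\top Kf_i/f_i^\top Kf_i$. If every $r_i^*<1$, then among stable directed libraries the detectors*

$$\widehat w_i=UK\big(e_i+\max\{0,r_i^*\}\,f_i\big) \tag{4}$$

*minimize the disturbance of all edits simultaneously, and they are the only ones that do. The edit $i\to j$ has at most $g_{ii}K_{ii}$ times the disturbance of MidSteer at $\beta=1$.*

The proof is in Appendix A.7.

**On the condition $r_i^*<1$.** If it fails, the least disturbance is approached as $r_i\uparrow1$ but is not attained. The choice $r_i=0$ is always available and has cost factor exactly $g_{ii}K_{ii}$. It coincides with multi-concept MidSteer when every other concept is mapped to itself.

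### 4.6. Steering strength and random order

In Theorem 4.3 the geometric conditions do not involve $\beta$, so no damping stabilizes a generic dictionary. Strengths $\beta>1$ additionally require $\gamma\ge(1-1/\beta)\max_i g_{ii}$, which excludes even orthogonal concepts.

These are statements about the worst order of edits. A balanced random order behaves well for every dictionary.

**Proposition 4.8 (Balanced random stacks).** *Let $\beta\le1$. Let $\pi_{ij}\ge0$ for $i\ne j$, not all zero, satisfy $\sum_j\pi_{ij}=\sum_j\pi_{ji}$ for every $i$. Draw edits independently with probabilities proportional to $g_{ii}\pi_{ij}$. Then the stack $B_n$ of the first $n$ edits satisfies $\mathbb E[B_nB_n^\top]\preceq I$.*

The proof is in Appendix A.2. It uses a matrix form of the norm recursion of M. Liu et al. (2026, Lemma 3.1). The weights $g_{ii}$ are those of the randomized Kaczmarz method (Strohmer & Vershynin, 2009).

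**Scope of the results.** We treat edits composed at one site, with exact covariances. Edits separated by nonlinear layers are not covered. The classification omits four coplanar concepts and the boundary configurations excluded in Theorem 4.4.

## 5. Worked Examples

The following are exact calculations for idealized dictionaries. We report no measurements on trained models.

**One correlated pair.** Take unit directions for dog, cat, horse and motorcycle. Let dog and cat have inner product $\eta$, and let all other pairs be orthogonal. Consider the round

$$\text{horse}\to\text{cat},\quad \text{dog}\to\text{horse},\quad \text{cat}\to\text{horse},\quad \text{dog}\to\text{motorcycle}.$$

At $\beta=1$, its eigenvalues include the roots of $z^2-(1+\eta)z+\eta^3$ (Appendix A.6). For $\eta=1/2$ the larger root is $(3+\sqrt7)/4\approx1.41$. StackSteer takes $r_i=1/5$ for dog and cat, and $r_i=0$ otherwise. It raises the disturbance of edits from dog or cat by the factor $6/5$, leaves the other edits unchanged, and is stable.

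**Many sources, one target.** Large amplification does not require repeated edits. Let $u_1,\dots,u_n$ be orthonormal, and let the unit target $v$ satisfy $\langle u_i,v\rangle=\eta=1/(2\sqrt n)$. Send each source to $v$ once, at $\beta=1$, in any order. Starting from $x=v$, each edit multiplies the coefficient of $v$ by $1+\eta$. Since $v$ is at distance $\sqrt3/2$ from the span of the sources, the stack has norm at least $\frac{\sqrt3}{2}(1+\eta)^n=\Theta(e^{\sqrt n/2})$. The single joint MidSteer edit $I+\sum_i(v-u_i)u_i^\top$ has norm at most $1+\sqrt n$.

**Perfectly encoded classes.** Suppose $k\ge3$ classes partition the data and their indicators are affine functions of $X$. Then $g_{ij}=\mathrm{Cov}(Z_i,Z_j)<0$ for $i\ne j$, and the dictionary is a simplex with centroid $0$. Theorems 4.3 and 4.4 give exponential growth for every $\beta\ge1$.

## 6. Conclusion

Minimal disturbance of single edits gives no bound on the disturbance of their products. Beyond three concepts, directed edits compose stably only for rigid geometries, and weaker or refitted edits do not remove the generic instability. Stability can be restored by restricting the policy when correlations are small, or by replacing the detectors with those of StackSteer when the concepts are linearly independent. The optimal stable library remains open for overcomplete dictionaries and for detectors that depend on the target.

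## Impact Statement

A sequence of individually minimal edits can severely distort a representation, whether by accident or by design. Systems that accept repeated edits should check the accumulated map as well as each edit.

## References

- Barabanov, N. E. Lyapunov indicator of discrete inclusions I–III. *Automation and Remote Control*, 49, 1988.
- Belrose, N., Schneider-Joseph, D., Ravfogel, S., Cotterell, R., Raff, E., and Biderman, S. LEACE: Perfect linear concept erasure in closed form. *NeurIPS*, 2023.
- Berger, M. A. and Wang, Y. Bounded semigroups of matrices. *Linear Algebra Appl.*, 166, 1992.
- Blondel, V. D. and Tsitsiklis, J. N. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 41, 2000.
- Chazan, D. and Miranker, W. Chaotic relaxation. *Linear Algebra Appl.*, 2, 1969.
- Deng, Y. GEMS: Geometric constraints enable multi-semantic superposition in LLMs. arXiv:2606.19946, 2026.
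- Dupuis, P. and Ishii, H. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.*, 35, 1991.
- Dupuis, P. and Ramanan, K. Convex duality and the Skorokhod problem I, II. *Probab. Theory Related Fields*, 115, 1999.
- Gaintseva, T., Stepanov, A., Liu, Z., Benning, M., Slabaugh, G., Deng, J., and Elezi, I. MidSteer: Optimal affine framework for steering generative models. arXiv:2605.05220, 2026.
- Holstege, F., Ravfogel, S., and Wouters, B. Preserving task-relevant information under linear concept removal. arXiv:2506.10703, 2025.
- Jungers, R. *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.
- Liu, B., Liu, W., Deng, Z., Wang, J., Li, Y., and Li, R. Rethinking sequential locate-then-edit: Optimality and stability. arXiv:2611.33692, 2026.
- Liu, M., Zhu, Z., Miao, Z., and Fujisawa, K. Norm anchors make model edits last. arXiv:2602.02543, 2026.
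- Meng, K., Bau, D., Andonian, A., and Belinkov, Y. Locating and editing factual associations in GPT. *NeurIPS*, 2022.
- Singh, S., Ravfogel, S., Herzig, J., Aharoni, R., Cotterell, R., and Kumaraguru, P. Representation surgery: Theory and practice of affine steering. *ICML*, 2024.
- Strohmer, T. and Vershynin, R. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15, 2009.
- Wang, L., Xu, X., and Hu, L. Affine concept fields: A unified framework for activation steering. arXiv:2612.33654, 2026.
- Zhou, Y. Structural instability of feature composition. arXiv:2605.05223, 2026.

## Appendix A. Theorem proofs

### A.1. Three lemmas on rank-one libraries

Let $k\ge3$, let $w_1,\dots,w_k$ be arbitrary linear forms, and put

$$M_{ij}x=x+w_i(x)(u_j-u_i),\qquad \theta_{ij}=w_i(u_i-u_j),\qquad V=\mathrm{span}\{u_i-u_j\}.$$

MidSteer is the case $w_i=\beta\langle u_i,\cdot\rangle/g_{ii}$, for which $\theta_{ij}=\beta(1-\rho_{ij})$. Each edit preserves every coset of $V$. When $\theta_{ij}\ne0$, let

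$$P_{ij}x=x+\frac{w_i(x)}{\theta_{ij}}(u_j-u_i)$$

be the projection onto $\ker w_i$ along $u_j-u_i$. Then $M_{ij}=(1-\theta_{ij})I+\theta_{ij}P_{ij}$.

Call distinct indices $i,j$ **opposed** if $w_i|_V$ and $w_j|_V$ are proportional. Let $J_i$ be the set of $j\ne i$ not opposed to $i$. A *contraction* means a map of operator norm at most one.

**Lemma A.1 (Rigidity).** *Suppose all $\theta_{ij}\ne0$ and every $M_{ij}|_V$ is a contraction for a norm $N$ on $V$. Then:*

(a) *$0<\theta_{ij}\le2$, every $P_{ij}|_V$ is a contraction, and no three $u_i$ are collinear.*

(b) *Opposed forms are negative multiples of each other on $V$, and each index is opposed to at most one other.*

(c) *No $x\in V$ has $w_i(x)>0$ for all $i$. If $\dim V=2$, then $k\le4$.*

(d) *$\theta_{ij}\le1$ for $j\in J_i$.*

(e) *If $\dim V\ge3$, then $w_i(u_j)$ has the same value for all $j\in J_i$.*

*Proof.* The main steps are to show that $N$ is linear between the hyperplanes $\ker w_i$, and then to compare its gradients across a hyperplane.

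**Step 1: projections.** The vector $u_j-u_i$ is an eigenvector of $M_{ij}$ with eigenvalue $1-\theta_{ij}$, so $0<\theta_{ij}\le2$. Hence $P_{ij}=\lim_n((I+M_{ij})/2)^n$ is a contraction on $V$. Each $u_i$ is the unique maximizer of $w_i$ on the dictionary, so it does not lie between two other points. This proves (a).

Since $w_i(u_i-u_j)>0>w_j(u_i-u_j)$, the restrictions to $V$ are nonzero and no two are positively proportional. This proves (b).

**Step 2: linearity on chambers.** A *chamber* is a connected component of $V\setminus\bigcup_i\ker w_i$. Let $x$ lie in a chamber $C$, and divide the indices into two classes by the sign of $w_i(x)$.

Suppose $i,j$ are in the same class. The contraction $P_{ij}$ is constant on the line $L=x+\mathbb R(u_j-u_i)$, so $P_{ij}x$ minimizes $N$ on $L$. The same holds for $P_{ji}x$. These points are

$$x+\frac{w_i(x)}{\theta_{ij}}(u_j-u_i)\qquad\text{and}\qquad x-\frac{w_j(x)}{\theta_{ji}}(u_j-u_i),$$

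so $x$ lies strictly between them. By convexity, $N$ equals its minimum over $L$ on the whole segment between them. Every subgradient of $N$ at $x$ therefore vanishes on $u_j-u_i$.

Every subgradient $\xi$ satisfies $\xi(x)=N(x)>0$, so it is nonzero. Hence both classes are nonempty. The differences within classes, together with any one difference across classes, span $V$. The subgradients at points of $C$ thus lie in a common one-dimensional space, and $\xi(x)=N(x)$ makes the subgradient at $x$ unique.

So $N$ is continuously differentiable on $C$. Its gradient has dual norm one and lies on a fixed line, so it is constant. We conclude that $N$ agrees on $C$ with a linear form $\xi_C$, and that

$$\xi_C(u_j-u_i)=0\iff w_i\text{ and }w_j\text{ have the same sign on }C. \tag{5}$$

If $\dim V=2$, each class is collinear and has at most two points by (a). This proves (c).

The forms $w_i|_V$ also span $V^*$. Otherwise a chamber would contain a whole line. On that line $N$ would be affine and nonnegative, hence constant, which is impossible for a norm.

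**Step 3: no overshoot.** Let $j\in J_i$. Choose $x$ in a chamber with $w_i(x),w_j(x)>0$. By Step 2, $x$ minimizes $N$ on $L$, and hence so does $M_{ij}x$.

Suppose $\theta_{ij}>1$. On the open segment from $P_{ij}x$ to $M_{ij}x$, the norm is constant and $w_i<0<w_j$. All but finitely many points of $L$ lie in chambers, so this contradicts Eq. (5). This proves (d).

**Step 4: crossing a hyperplane.** Let $\dim V\ge3$, fix $i$, and put $F=V\cap\ker w_i$. The forms $w_j|_F$, $j\in J_i$, are nonzero and span $F^*$. Take $x\in F$ at which none of them vanishes, and let $C,C'$ be the two chambers adjacent to $F$ at $x$.

By continuity of $N$, the forms $\xi_C$ and $\xi_{C'}$ agree on an open subset of $F$. Thus $\xi_C-\xi_{C'}=t\,w_i|_V$ for some $t$. Any $j\in J_i$ has the same sign as $i$ in exactly one of the two chambers, so Eq. (5) gives $t\ne0$.

If $j,l\in J_i$ have the same sign at $x$, both forms vanish on $u_j-u_l$. Therefore $w_i(u_j)=w_i(u_l)$. A suitable $x$ exists unless $w_j|_F$ and $w_l|_F$ are negatively proportional. In that case $\dim F\ge2$ provides $q\in J_i$ with $w_q|_F$ proportional to neither, and then $w_i(u_j)=w_i(u_q)=w_i(u_l)$. This proves (e). ∎

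**Lemma A.2 (Mass transfer).** *If $\theta_{ij}=\theta_i\in(0,1]$ does not depend on $j$, then every stack $B$ satisfies*

$$|Bx-x|\le2\max_l|u_l|\sum_i|w_i(x)|/\theta_i .$$

*Proof.* Put $q_l=w_l(x)/\theta_l$. The edit $i\to j$ adds $t(u_j-u_i)$ to $x$, where $t=\theta_iq_i$. It replaces $q_i$ by $(1-\theta_i)q_i$ and $q_j$ by $q_j+\theta_iq_i$. The other $q_l$ are unchanged, because $w_l(u_j-u_i)=\theta_{li}-\theta_{lj}=0$. Thus $\|q\|_1$ never increases and $x-\sum_lq_lu_l$ is conserved. ∎

**Lemma A.3 (Drift).** *Let $u_i,u_{i'},u_j$ be non-collinear, with $\theta_{ij},\theta_{i'j}\in(0,1]$. Suppose that, for some $\kappa>0$, the form $w_{i'}+\kappa w_i$ vanishes on $V$ but not on $\mathbb R^d$. Then the powers of $B=M_{i'j}M_{ij}$ grow at least linearly.*

*Proof.* Choose a coset of $V$ on which $w_{i'}+\kappa w_i=1$. The first edit multiplies $w_i(x)$ by $1-\theta_{ij}$, and the second multiplies $w_{i'}(x)$ by $1-\theta_{i'j}$. On this coset, $B$ therefore acts on the value $w_i(x)$ by an affine map with slope in $[0,1)$. Choose $x$ in the coset for which this value is fixed.

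Then $z=Bx-x$ lies in $V$ and satisfies $w_i(z)=w_{i'}(z)=0$. Hence $Bz=z$ and $B^nx=x+nz$. Finally,

$$z=t(u_j-u_i)+t'(u_j-u_{i'}),\qquad t=w_i(x),\quad t'=w_{i'}(M_{ij}x).$$

If $t=0$ then $t'=1$. By non-collinearity, $z\ne0$. ∎

### A.2. Proofs of Props. 4.1 and 4.8 (refitting and random order)

*Proof of Prop. 4.1.* Suppose the accumulated map $B$ is invertible, and put $T=\Sigma^{1/2}B$. The current centred representation $Tx$ has covariance $TT^\top$ and cross-covariances $Tu_i$. Its MidSteer matrix is

$$I+\beta\frac{(Tu_j-Tu_i)(Tu_i)^\top(TT^\top)^{-1}}{(Tu_i)^\top(TT^\top)^{-1}Tu_i}=TM_{ij}T^{-1}.$$

The new accumulated map is thus $BM_{ij}$, which is again invertible. The claim follows by induction. ∎

*Proof of Prop. 4.8.* At $\beta=1$, direct multiplication gives

$$M_{ij}M_{ij}^\top=I+(u_ju_j^\top-u_iu_i^\top)/g_{ii}.$$

By the balance condition, the last term has expectation zero. For $\beta<1$, each edit is a convex combination of $I$ and the edit at strength one. Convexity of $M\mapsto|M^\top z|^2$ then gives $\mathbb E[MM^\top]\preceq I$. Independence and induction complete the proof. ∎

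### A.3. Proof of Thm. 4.3 (stability trichotomy)

**An invariant norm.** The full MidSteer library is irreducible on $V$. Indeed, let $x\neq0$ belong to an invariant subspace of $V$. Since $x$ is in the span of the dictionary, $\langle u_i,x\rangle\ne0$ for some $i$. The subspace contains $M_{ij}x-x$, and hence $u_j-u_i$, for every $j$. It therefore equals $V$.

If no stack has an eigenvalue of modulus greater than one, Theorem 3.2 now gives a norm on $V$ in which all edits are contractions. Nondegeneracy means $\theta_{ij}\ne0$, so Lemma A.1 applies. This argument holds for every $k\ge3$.

**Case 3.** Assume there is no such eigenvalue. We show that we are in case 1 or 2. By parts (a) and (c) of Lemma A.1 and the hypothesis on $k$, we have $\dim V\ge3$.

By (e), $g_{ij}$ is constant over $j\in J_i$. The non-opposed pairs form a complete graph minus a matching, which is connected. Since $g_{ij}=g_{ji}$, all these pairs have a common inner product $\gamma$. Parts (a) and (d) give $0<\beta(1-\gamma/g_{ii})\le1$ for every $i$. If no pair is opposed, the dictionary is orthocentric and $\beta$ is admissible.

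Otherwise write $u_i=h+p_i$ with $p_i\in V$ and $h\perp V$. The $p_i$ are nonzero because $w_i|_V\ne0$. Take any opposed pair, so that $p_{i'}=-\kappa p_i$ with $\kappa>0$, and any third index $j$. Then

$$\langle p_j,p_i\rangle=\gamma-|h|^2=\langle p_j,p_{i'}\rangle=-\kappa\langle p_j,p_i\rangle .$$

Hence $\gamma=|h|^2$, and the $p$'s of every non-opposed pair are orthogonal.

It follows that $P_{ji}p_j=p_i$ and $P_{i'j}p_{i'}=p_j$. Thus $P_{i'j}P_{ji}p_j=-p_j/\kappa$. This product is a contraction, so $\kappa\ge1$. Exchanging $i$ and $i'$ gives $\kappa=1$. The dictionary is a cross and $\beta$ is admissible.

**Cases 1 and 2.** Put $\theta_i=\beta(1-\gamma/g_{ii})\in(0,1]$. For an orthocentric dictionary, Lemma A.2 gives stability.

For a cross, the presence of an opposite pair implies $V=\mathrm{span}\{p_i\}$. The edit $M_{ij}$ sends $p_i$ to $(1-\theta_i)p_i+\theta_ip_j$ and fixes every $p_l\perp p_i$. It is therefore a contraction for the norm on $V$ with unit ball $\mathrm{conv}\{\pm p_l\}$.

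If $h=0$, the edits fix $V^\perp$ pointwise, and the library is stable.

If $h\ne0$, the component $x_\perp\in V^\perp$ is conserved. Each edit applies a contraction to the $V$-component and adds the bounded vector $(M_{ij}-I)x_\perp$. Thus $S_n=O(n)$. For an opposite pair, $w_i+w_{i'}=2\beta\langle h,\cdot\rangle/g_{ii}$ vanishes on $V$ but not on $\mathbb R^d$. Lemma A.3 gives $S_n=\Omega(n)$. ∎

### A.4. Proof of Thm. 4.4 (three concepts)

Throughout, $\{i,j,l\}=\{1,2,3\}$ and $p_i=u_i-h$. Write vectors of $V$ as $v=\sum_ic_iu_i$ with $\sum_ic_i=0$. Then

$$\langle u_i,v\rangle=-\Delta_{ij}c_j-\Delta_{il}c_l. \tag{6}$$

**Necessity.** Suppose no stack has an eigenvalue of modulus greater than one. As in Appendix A.3, Lemma A.1 applies. No pair is opposed, because $h$ lies on no side line. Parts (a) and (d) give $0<\beta\Delta_{ij}\le g_{ii}$. By (c) and the separation theorem, $0\in\mathrm{conv}\{p_i\}$, so $h$ is inside the triangle.

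Take $0\ne v\in V$ with $\langle u_1,v\rangle=0$, and apply $P_{21}$, $P_{32}$, $P_{13}$ in turn. These preserve $c_3$, $c_1$, $c_2$, respectively. By Eq. (6), the successive images satisfy

$$|c_1|=|c_3|\frac{\Delta_{23}}{\Delta_{21}},\qquad |c_2|=|c_1|\frac{\Delta_{31}}{\Delta_{32}},\qquad |c_3|=|c_2|\frac{\Delta_{12}}{\Delta_{13}}.$$

The last image is a multiple of $v$. The modulus of the multiplier is the left side of Eq. (2) divided by the right side, and it is at most one. Exchanging the labels 2 and 3 gives the reverse inequality.

**Sufficiency.** Put $\ell_1=1$, $\ell_2=\Delta_{31}/\Delta_{32}$ and $\ell_3=\Delta_{21}/\Delta_{23}$. By Eq. (2), $\mu_i=\Delta_{ij}\ell_j>0$ does not depend on $j$. Define linear forms $\phi_1,\phi_2,\phi_3$ on $\mathbb R^d$ by the invertible system

$$\phi_j+\phi_l=-\langle u_i,\cdot\rangle/\mu_i .$$

By Eq. (6), $\phi_i(v)=c_i/\ell_i$ on $V$. Hence $\sigma=\sum_i\ell_i\phi_i$ vanishes on $V$ and is conserved by all edits. Moreover,

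$$\sum_i\frac{\ell_j+\ell_l-\ell_i}{\mu_i}\langle u_i,\cdot\rangle=-2\sigma .$$

Restricting to $V$ gives a linear relation among the $p_i$. It is nontrivial, since its numerators have positive sum. Because $h$ is inside the triangle, all coefficients of such a relation have the same strict sign. Thus the $\ell_i$ satisfy the strict triangle inequalities.

Fix $x_0$, and consider the compact convex set

$$Q_R=\{x\in x_0+V:\ \max_i|\phi_i(x)|\le R\}.$$

The projection $P_{ij}$ preserves $\phi_l$. Its output satisfies $\phi_j=-\phi_l$ and $\ell_i\phi_i=\sigma(x_0)+(\ell_j-\ell_l)\phi_l$. It therefore preserves $Q_R$ as soon as $R(\ell_i-|\ell_j-\ell_l|)\ge|\sigma(x_0)|$.

Each $M_{ij}$ is a convex combination of $I$ and $P_{ij}$. For large $R$, the set $Q_R$ thus contains $x_0$ and is preserved by all edits. Every orbit is bounded, so the library is stable. ∎

### A.5. Proof of Thm. 4.5 (first-order growth)

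Here and in Appendix A.6, $\beta=1$. The edits fix the orthogonal complement of the dictionary, so it suffices to consider $x=\sum_lc_lu_l$. The edit $i\to j$ moves the amount

$$y_i=c_i+\sum_{l\ne i}\rho_{il}c_l \tag{7}$$

from $c_i$ to $c_j$.

**Upper bound.** Put $r_i=\max\{0,\min_{l\ne i}\rho_{il}\}\in[0,1]$. Then $|\rho_{il}-r_i|\le\delta$ for $l\ne i$. When $\sum_lc_l=0$,

$$y_i=(1-r_i)c_i+\sum_{l\ne i}(\rho_{il}-r_i)c_l .$$

Moving the first term does not increase $\|c\|_1$. Moving the second increases it by at most $2\delta\|c\|_1$. So stacks of $n$ edits have norm $O((1+2\delta)^n)$ on $V$. They act trivially on $\mathbb R^d/V$, so $S_n=O(n(1+2\delta)^n)$ and $\log\lambda\le2\delta$.

**Lower bound.** We use two rounds, each involving at most four concepts. For $\varepsilon<1/3$ these concepts are linearly independent, by diagonal dominance. Restrict the round $B$ to their zero-sum coefficient vectors.

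In both cases $B$ is a fixed polynomial in the relevant $\rho_{il}$. At $\rho=0$ it is a rank-one projection $c\mapsto\psi(c)v$, with $\psi(v)=1$. First-order perturbation of this simple eigenvalue gives an eigenvalue $\psi(Bv)+O(\varepsilon^2)$, with an absolute implied constant.

*First round.* For distinct $i,p,a,b$, apply $i\to p$, $a\to b$, $i\to b$, $b\to a$. Here $v=e_p-e_a$ and $\psi(c)=c_i+c_p$. Only the third edit changes $\psi$. Starting from $v$, just before that edit we have

$$c_i=\rho_{ia}-\rho_{ip},\qquad (c_p,c_a,c_b)=(1,0,-1)+O(\varepsilon).$$

It moves $\rho_{ia}-\rho_{ib}+O(\varepsilon^2)$. The eigenvalue is therefore $1+\rho_{ib}-\rho_{ia}+O(\varepsilon^2)$.

*Second round.* For distinct $i,a,p$, apply $a\to i$, $i\to a$, $i\to p$. Here $v=e_a-e_p$ and $\psi(c)=c_i+c_a$. Just before the last edit,

$$c_i=\rho_{ip}+O(\varepsilon^2),\qquad (c_a,c_p)=(1,-1)+O(\varepsilon).$$

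That edit moves $\rho_{ia}+O(\varepsilon^2)$, so the eigenvalue is $1-\rho_{ia}+O(\varepsilon^2)$.

Choosing the indices that attain $\delta$ gives $\lambda^4\ge1+\delta-O(\varepsilon^2)$. Since $\delta\le2\varepsilon$, taking logarithms proves the claim. ∎

### A.6. Proof of Thm. 4.6 (forbidden patterns)

**Necessity.** Take linearly independent unit vectors with a single nonzero pairwise inner product $\eta$, where $0<|\eta|<1$. All computations use Eq. (7).

*A cycle $1\to2\to\dots\to n\to1$ with $n\ge3$.* Let $g_{12}=\eta<0$. Apply $2\to3$, then $1\to2$, then the path from $3$ to $1$. The coefficients $(c_1,c_2,c_3)$ evolve as

$$(1,-1,0)\mapsto(1,-\eta,\eta-1)\mapsto(\eta^2,1-\eta-\eta^2,\eta-1)\mapsto-(1-\eta-\eta^2)(1,-1,0).$$

All other coefficients begin and end at zero. The multiplier has modulus greater than one.

*A two-cycle $a\rightleftarrows b$ with a further edge $a\to t$.* Let $g_{ab}=\eta<0$. Under $b\to a$, $a\to b$, $a\to t$, the pair $(c_a,c_b)$ evolves independently of the other coefficients:

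$$(-\eta,1)\mapsto(1-\eta-\eta^2,\eta^2)\mapsto(-\eta^3,1-\eta+\eta^3)\mapsto(1-\eta+\eta^3)(-\eta,1).$$

The multiplier again exceeds one.

*A two-cycle $a\rightleftarrows b$ and a fork at $i\notin\{a,b\}$ with heads $\{s,t\}\neq\{a,b\}$.* After renaming, $t\notin\{a,b\}$ and $s\ne a$. Let $g_{ia}=\eta>0$, and apply $b\to a$, $i\to s$, $a\to b$, $i\to t$. Let $m=c_a+c_b$ at the start of the round. The four edits successively set

$$c_a=m,\qquad c_i=-\eta m,\qquad c_a=\eta^2m,\qquad c_i=-\eta^3m .$$

If $s\ne b$, then $m$ is conserved and each round adds $-\eta(1-\eta^2)m$ to $c_t$, which is therefore unbounded for $m\ne0$.

If $s=b$, the round sends $(m,c_i)$ to $((1+\eta)m+c_i,\,-\eta^3m)$. The characteristic polynomial $z^2-(1+\eta)z+\eta^3$ is negative at $z=1$, so it has a root greater than one.

**Sufficiency for acyclic policies.** Let $\varepsilon\le1/(4k^2)$, and let $H_l\le k-1$ be the length of the longest directed path starting at $l$. Put $\Phi=\sum_lH_l|y_l|$.

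The edit $i\to j$ adds $y_i(\rho_{lj}-\rho_{li})$ to each $y_l$, where $\rho_{ll}=1$. The change in $\Phi$ is therefore at most

$$\Big(-H_i+H_j+2\varepsilon\sum_lH_l\Big)|y_i|\le-\tfrac12|y_i| .$$

Initially $\Phi\le2k\|c\|_1$, so the total absolute amount moved is at most $4k\|c\|_1$. Thus every stack multiplies $\|c\|_1$ by at most $9k$.

**Sufficiency with two-cycles.** Suppose there is a two-cycle and neither pattern occurs. A concept on a two-cycle then has no other outgoing edge, so the two-cycles are disjoint and no edge leaves them. Merge each into one node. Any fork now has both heads in one node. The result is a forest directed towards its roots.

Fix a finite stack and an initial vector with $\|c\|_1=1$. Let $R$ be the largest value of $\|c\|_1$ along the stack, and put $L=1+k\varepsilon R$. By Eq. (7), $|c_i|\le\varepsilon R$ immediately after any edit from $i$.

For a node $v$, consider the subtree of nodes leading to $v$, including $v$. Let $n_v$ be its number of nodes, $q_v$ the initial $\ell_1$-mass of its coefficients, and $s_v$ their current sum. The sum $s_v$ changes only under an edit leaving $v$, in which case $v$ is a single concept. Immediately afterwards, $s_v$ equals $c_v$ plus the sums of its children. Induction from the leaves gives

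$$|s_v|\le q_v+n_v\varepsilon R\quad\text{at all times}.$$

Subtracting the children's sums shows that the total coefficient of each node has modulus at most $2L$.

It remains to bound the two coefficients within a cycle $a\rightleftarrows b$. Initially, and just after an edit along this cycle, both have modulus at most $3L$. Between such edits there are two cases.

- *There is no fork.* Sum the coefficients of $a$ and of all concepts reaching $a$ without using a cycle edge. This sum is conserved between edits along the cycle. Hence $|c_a|\le3L+4kL$, and likewise for $b$.
- *There is a fork.* Then this is the only two-cycle. Just after an edit along it, $\|c\|_1\le3kL$. The remaining edges form an acyclic policy, so $\|c\|_1\le27k^2L$ until the next such edit.

In both cases $R\le27k^2(1+k\varepsilon R)$. For $\varepsilon\le1/(54k^3)$ this gives $R\le54k^2$, whatever the stack. ∎

### A.7. Proof of Thm. 4.7 (StackSteer)

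**Characterization.** If the stated condition holds, then $\theta_{ij}=1-r_i\in(0,1]$ and Lemma A.2 gives stability. The library is directed, since $M_{ij}u_j=u_j+r_i(u_j-u_i)\ne u_i$.

Conversely, let the library be stable and directed. No $\theta_{ij}$ vanishes, since otherwise $M_{ij}^nu_i=u_i+n(u_j-u_i)$. All edits are contractions for the norm $N(x)=\sup_B|Bx|$, where the supremum includes the empty stack. So Lemma A.1 applies, with $\dim V=k-1\ge3$.

Suppose $i,i'$ were opposed, with $w_{i'}=-\kappa w_i$ on $V$. By Lemma A.1, any third index $j$ meets the hypotheses of Lemma A.3. Stability thus forces $w_{i'}=-\kappa w_i$ on all of $\mathbb R^d$. The normalization in Eq. (3) then gives

$$\theta_{i'i}=1+\kappa,\qquad \theta_{ii'}=1+1/\kappa .$$

Both are at most $2$, so $\kappa=1$. Then $w_i(u_{i'})=-1$ and $M_{ii'}u_{i'}=u_i$, which contradicts directedness.

Hence no pair is opposed. Parts (a), (d) and (e) of Lemma A.1 give $\langle w_i,u_l\rangle=r_i\in[0,1)$ for all $l\ne i$.

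**Optimization.** The disturbance of $i\to j$ is $|\Sigma^{1/2}(u_j-u_i)|^2|w_i|^2$, so each $|w_i|$ can be minimized separately. For fixed $r$, the unique shortest solution of $U^\top w_i=e_i+rf_i$ is $UK(e_i+rf_i)$. Its squared length is

$$(e_i+rf_i)^\top K(e_i+rf_i).$$

This is a strictly convex quadratic in $r$ with minimizer $r_i^*$. Minimizing over $[0,1)$ gives Eq. (4).

The value at $r=0$ is $K_{ii}$, while MidSteer's detector has squared length $1/g_{ii}$. The ratio of the disturbances is therefore at most $g_{ii}K_{ii}$. ∎
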